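\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\E}{E}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vcg}{\mathsf{VCG}}
\newcommand{\myr}{\mathsf{Myerson}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\spa}{\mathsf{SPA}}
\newcommand{\mec}{\mathsf{Mec}}
\newcommand{\ltm}{\mathsf{LTM}}
\newcommand{\lfm}{\mathsf{LFM}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Trade-offs in Prior-Independent Auctions\\ for Heterogeneous Regular Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a seller who faces bidders with independent, regular, and possibly different value distributions, none of which she knows. Guruganesh, Mehta, Wang and Wang gave a truthful single-item auction that earns either a $1/L$ fraction of the optimal revenue or $\tau$ times the second-price revenue, with $L=O(\ln\tau)$. They showed that this is best possible up to a constant factor. We determine the best $L$ up to an \emph{additive} constant. For $\tau\ge e$ it is $\ln\tau+2\ln\ln\tau\pm O(1)$, and it drops to $\ln\tau+\ln\ln\tau\pm O(1)$ for distributions with monotone hazard rate.

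For $k$ identical items and unit-demand bidders, with VCG in place of the second-price auction, the known bound was $L=O(\ln(k\tau)\ln k)$, and it was open whether the dependence on $k$ can be removed. We show that it cannot. For $\tau\ge e$ and large $k\tau$, the best $L$ is $\ln(k\tau)+\Theta(\ln\ln(k\tau))$. The upper bound holds in every downward-closed environment with at most $k$ winners. It also covers unit-demand or additive bidders with independent regular values for different items, where the comparison is with the optimal Bayesian mechanism.
\end{abstract}

\section{Introduction}

A seller who knows the distributions of her bidders' values can maximize revenue with Myerson's auction~\cite{Mye81}. A seller who knows nothing can still run the second-price auction~\cite{Vic61}, but may then earn far less. The theory of \emph{prior-independent} auctions~\cite{DRY15} asks how much of the difference can be recovered by one mechanism that is fixed before the distributions are chosen. For i.i.d.\ regular bidders much of it can~\cite{BK96}, and for two such bidders the best guarantee has been studied down to its exact constant~\cite{FILS15,AB20,HJL20}.

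The situation changes when the distributions differ, since a bidder's competitors then say nothing about the scale of his value. Guruganesh, Mehta, Wang and Wang~\cite{GMWW24} showed that no positive fraction of the optimal revenue can be guaranteed. They proposed an either-or guarantee instead: on each instance, the mechanism should approximate the optimal revenue or else beat the second-price auction by a prescribed factor. They found the order of magnitude of the resulting trade-off for one item and left it open for several. In this paper we find the trade-off up to an additive constant for one item, and up to lower-order terms for any number of identical items.

\subsection{Our Results and Techniques}

\subsubsection*{Metric and Benchmarks}
Let $\opt$ be the optimal expected revenue of a seller who knows the distributions, and let $\vcg$ be the expected revenue of the VCG mechanism. For one item these are written $\myr$ and $\spa$. We say that a prior-independent mechanism has \emph{ratio $L$ at $\tau$} on a class of instances if its expected revenue $\mec$ satisfies
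\[
\mec\ \ge\ \min\left(\frac1L\cdot\opt,\ \tau\cdot\vcg\right)
\]
on every instance of the class. This is the benchmark of~\cite{GMWW24}. A smaller ratio is better.

For one item and independent regular bidders, the main theorem of~\cite[Theorem 4.2]{GMWW24} gives ratio $O(\ln\tau)$. The leading constant in its proof is about $458$, and the accompanying lower bound is $0.4\ln\tau$ \cite[Theorem 4.5]{GMWW24}. For $k\ge2$ identical items the ratio obtained there is $O(\ln(k\tau)\ln k)$, and the authors ask whether the loss in $k$ can be reduced to a constant. We know of no later improvement of these bounds.

\subsubsection*{Main results}
Our first result (Section~\ref{sec:main}) replaces the multiplicative gap for one item by an additive one.

\begin{theorem*}[Informal]
Let $\tau\ge e$, and let $L^*$ be the best ratio at $\tau$ of a truthful, individually rational single-item auction for $n\ge2$ independent bidders. For regular distributions,
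\[
\ln\tau+2\ln\ln\tau-5\ \le\ L^*\ \le\ \ln\tau+2\ln\ln\tau+14 .
\]
For monotone-hazard-rate (MHR) distributions,
\[
\ln\tau+\ln\ln\tau\ \le\ L^*\ \le\ \ln\tau+\ln\ln\tau+11 .
\]
\end{theorem*}

As in~\cite{GMWW24}, deterministic values count as regular and as MHR. The theorem shows that, for large $\tau$, regular distributions are strictly harder than deterministic values, and that the difference first appears in the second-order term.

Our second result (Sections~\ref{sec:imp} and~\ref{sec:multi}) settles the question about several items.

\begin{theorem*}[Informal]
For $k$ identical items, an arbitrary number of independent regular unit-demand bidders, and $\tau\ge e$, the best ratio at $\tau$ is
\[
\ln(k\tau)+\Theta(\ln\ln(k\tau))\qquad\text{as }k\tau\to\infty.
\]
\end{theorem*}

For constant $\tau$ this improves $O(\ln^2k)$ to $(1+o(1))\ln k$ and shows that the remaining logarithm is necessary. The upper bound needs only a downward-closed feasibility constraint under which at most $k$ bidders are served. A bidder may have several independent regular values, one for each item, and add them up over the items he receives. In that case $\opt$ is the revenue of the optimal multi-dimensional Bayesian mechanism.

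\subsubsection*{Techniques}
The analysis in~\cite{GMWW24} collects revenue from events of constant probability, which costs constant factors. We work with \emph{truncated welfare} instead. Suppose the highest bidder is offered $\lambda$ times the second-highest bid, where $\lambda$ has density proportional to $1/\lambda$ on $(1,\alpha)$ and a suitable atom at $1$. The revenue is then exactly $\min(v^{(1)},\alpha v^{(2)})/(1+\ln\alpha)$, where $v^{(1)}\ge v^{(2)}$ are the two highest values. We prove that the highest value, truncated at $40$ times its median, has expectation at least $\myr$, with no constant lost. The truncation level $\alpha v^{(2)}$ is random, however, and is sometimes much smaller than its median. A second atom, at $\lambda=\alpha$, pays for this loss in full.

These steps use a closure property. Every continuous, monotone, homogeneous function of independent regular values obeys the same basic tail bounds as a single regular value. The property applies to order statistics and also to optimal welfare, which lets us treat general environments. There we add a random entry fee to VCG. This avoids guessing how many items to sell, which is the source of the extra factor $\ln k$ in~\cite{GMWW24}.

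For the single-item lower bound, we superimpose deterministic instances and instances in which the \emph{weaker} bidder has an equal-revenue distribution. The latter inflate the second-price revenue by a logarithmic factor, and this accounts for the second $\ln\ln\tau$.

\subsection{Related Work}

The closest work is~\cite{GMWW24}, to which the benchmark is due. That paper also shows that no nontrivial guarantee is possible for arbitrary distributions or for deterministic mechanisms. We keep its plan of spreading thresholds geometrically over a range of size about $\tau\ln^2\tau$ and splitting into cases according to the gap between two medians.

A first related strand concerns i.i.d.\ bidders. Fu, Immorlica, Lucier and Strack~\cite{FILS15} showed that randomly marking up the second price improves on the second-price auction. Allouah and Besbes~\cite{AB20} and Hartline, Johnsen and Li~\cite{HJL20} developed such threshold mechanisms further. Hartline and Johnsen~\cite{HJ21} give a general method for proving lower bounds by mixing instances.

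A second strand concerns prior-free guarantees with logarithmic loss. Random prices spread over many scales appear in Lu, Teng and Yu~\cite{LTY06}, and the log-uniform price with an atom at its lower end is familiar from robust pricing~\cite{EM10}. Micali and Valiant~\cite{MV08} add random charges to VCG and obtain a logarithmic fraction of the optimal welfare without the strongest bidder. Our multi-item mechanism is a variant of theirs with a wider range of fees. Our contribution there is the distributional analysis against $\opt$.

Finally, we borrow two kinds of tools. Our bound on multi-dimensional revenue uses the core--tail and favorite-item ideas of~\cite{HN17,LY13,CDW16}. The closure property is a form of the isoperimetric inequality for products of logistic measures (see Bobkov~\cite{Bob96}), and its proof follows a classical argument from reliability theory~\cite{MS56,BEM66}. We include that proof for completeness.

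\section{Preliminaries}

There are $n\ge2$ buyers with quasi-linear utilities. Until Section~\ref{sec:multi}, buyer $i$ wants one item and has value $v_i\ge0$ for it. The values are independent. We write $v^{(j)}$ for the $j$-th highest value and $s_j$ for its median, so that $\spa=\E[v^{(2)}]$. The benchmark $\opt$ (or $\myr$) is the supremum of the expected revenue over Bayesian incentive-compatible, interim individually rational mechanisms. The name of a mechanism also denotes its expected revenue.

Our mechanisms are dominant-strategy incentive-compatible (DSIC) and individually rational (IR) for every outcome of their coins. Our lower bounds apply to all mechanisms that are DSIC and IR in expectation over their coins.

For a random variable $Z\ge0$, let
\[
Q_Z(t)=\Pr[Z>t],\qquad o_Z(t)=\frac{Q_Z(t)}{1-Q_Z(t)}\in[0,\infty].
\]
The \emph{median} of $Z$ is $m=\inf\{t\ge0:Q_Z(t)\le\frac12\}$. Thus $Q_Z(m)\le\frac12\le\Pr[Z\ge m]$.

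We use two standard inequalities for functions of independent variables $\xi_1,\dots,\xi_n$ (see~\cite{BLM13}). The Efron--Stein inequality says that $\operatorname{Var}(f)\le\sum_i\E[\operatorname{Var}(f\mid\xi_{-i})]$. Harris's inequality says that bounded nondecreasing functions are nonnegatively correlated. In particular, if $A,B\ge0$ are nondecreasing functions of the values and $T>0$, then
\begin{equation}\label{eq:harris}
\E[\min(A,B)]\ \ge\ \E\big[\one[A\ge T]\min(B,T)\big]\ \ge\ \Pr[A\ge T]\cdot\E[\min(B,T)].
\end{equation}

\subsection{Regularity}

Write $v_i=V_i(q_i)$, where $q_i$ is uniform on $(0,1)$ and $V_i$ is nonincreasing. The distribution is \emph{regular} if the revenue curve $R_i(q)=qV_i(q)$ is concave on $(0,1)$. This includes the usual continuous regular distributions and point masses. It also includes the \emph{equal-revenue} distribution of scale $s$, which has density $s/t^2$ on $[s,\infty)$. The distribution is \emph{MHR} if $\Pr[v_i>t]$ is log-concave in $t\in\mathbb R$. MHR distributions are regular.

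Call $Z$ \emph{tame} if $t\cdot o_Z(t)$ is nonincreasing on $(0,\infty)$. If $Z$ has median $m$, then $s\,o_Z(s)\le s$ for $s>m$ and $s\,o_Z(s)\ge s$ for $s<m$. Letting $s\to m$, we see that a tame $Z$ satisfies
\begin{equation}\label{eq:tails}
Q_Z(t)\le\frac mt\quad(t>0),\qquad\qquad Q_Z(t)\ge\frac m{m+t}\quad(0<t<m).
\end{equation}
In particular, a tame variable with median $0$ vanishes almost surely.

\begin{lemma}\label{lem:closure}
Let $v_1,\dots,v_n$ be independent and regular. Let $h:[0,\infty)^n\to[0,\infty)$ be continuous and nondecreasing, with $h(cv)=c\,h(v)$ for all $c>0$. Then $Z=h(v)$ is tame.
\end{lemma}

\begin{proof}
Since $R_i$ is concave and nonnegative, $R_i(q)/(1-q)$ is nondecreasing. Substitute $q_i=1/(1+e^{\xi_i})$, so that the $\xi_i$ are independent standard logistic variables, and write $v_i=\psi_i(\xi_i)$. Then $\psi_i$ is nondecreasing, while $e^{-\xi_i}\psi_i(\xi_i)=R_i(q_i)/(1-q_i)$ is nonincreasing in $\xi_i$. Hence $Z=g(\xi)$ for a nondecreasing $g$ with $g(\xi+s\one)\le e^sg(\xi)$ for all $s\ge0$.

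Fix $t>0$ and let $P(z)=\Pr[g(\xi+z)>t]$, a smooth function of $z\in\mathbb R^n$. Given $\xi_{-i}$, the event says that $\xi_i+z_i$ exceeds some threshold $\theta\in[-\infty,\infty]$. Its conditional probability is $\pi_i=1/(1+e^{\theta-z_i})$, whose derivative in $z_i$ is $\pi_i(1-\pi_i)$. The Efron--Stein inequality gives
\[
\sum_i\partial_iP=\sum_i\E[\pi_i(1-\pi_i)]\ \ge\ P(1-P).
\]
So the odds of $P(s\one)$ are at least $e^s$ times the odds of $P(0)=Q_Z(t)$. (This is trivial if $P(0)\in\{0,1\}$.) Since $P(s\one)\le Q_Z(te^{-s})$, we get $o_Z(te^{-s})\ge e^so_Z(t)$.
\end{proof}

The next lemma recovers the mean of a tame variable from a truncation.

\begin{lemma}\label{lem:mean}
Let $Z$ be tame, let $a>0$ be at least its median, and let $D\ge1$. If $Q_Z(t)\le(Da/t)^2$ for all $t>0$, then
\[
\E[Z]\le(4+3\ln D)\cdot\E[\min(Z,a)].
\]
\end{lemma}

\begin{proof}
Let $I=\E[\min(Z,a)]$ and $\kappa=a\,o_Z(a)\le a$. If $\kappa=0$ then $\E[Z]=I$, so assume $\kappa>0$. For $t\le a$, tameness gives $Q_Z(t)\ge\kappa/(\kappa+t)$. Thus $I\ge\kappa\ln(1+a/\kappa)$, which implies $\kappa\ln(a/\kappa)\le I$ and $\kappa\le\frac32I$. For $t\ge a$, tameness gives $Q_Z(t)\le\kappa/t$. Splitting the integral at $D^2a^2/\kappa\ge a$, we obtain
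\[
\E[Z]-I\le\int_a^\infty\min\left(\frac\kappa t,\frac{D^2a^2}{t^2}\right)\d t
=\kappa\left(\ln\frac a\kappa+2\ln D+1\right)\le\left(\frac52+3\ln D\right)I.\qedhere
\]
\end{proof}

\subsection{Threshold Mechanisms and Payments}

A single-item \emph{threshold mechanism} draws $\lambda\ge1$ from a fixed distribution. If $v^{(1)}\ge\lambda v^{(2)}$, it sells to the highest bidder at price $\lambda v^{(2)}$, breaking ties by index. Otherwise it keeps the item. It is DSIC and IR for each $\lambda$.

Our lower bounds use the following fact about an arbitrary DSIC and IR mechanism. Fix all other bids, and let $x(a)$ and $p(a)$ be the winning probability and expected payment of a buyer who bids $a$. By~\cite{Mye81}, $x$ is nondecreasing and $p(a)\le ax(a)-\int_0^ax(t)\d t$. Raising payments to equality preserves DSIC and IR, so we assume equality. Then $p(a)/a^2$ is the derivative of $\frac1a\int_0^ax(t)\d t$, which lies in $[0,1]$. Therefore
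\begin{equation}\label{eq:budget}
0\le p(a)\le a\qquad\text{and}\qquad\int_0^\infty\frac{p(a)}{a^2}\d a\le1.
\end{equation}

\section{An Impossibility Result}\label{sec:imp}

We begin by showing that the ratio must grow with the number of items, for every fixed $\tau>1$. This answers the question of~\cite{GMWW24} and sets the target for Section~\ref{sec:multi}.

\begin{theorem}\label{thm:multi-lower}
Fix $\tau_0>1$. Let $\tau\ge\tau_0$, and let $k\tau$ be sufficiently large in terms of $\tau_0$. Suppose a DSIC and IR mechanism for $k$ identical items and $k+1$ unit-demand buyers has ratio $L$ at $\tau$ on deterministic values. Then
\[
L>\ln(k\tau)+\ln\ln(k\tau)-\frac{2\tau_0}{\tau_0-1}.
\]
\end{theorem}

\begin{proof}
Let $n=k+1$, $\ell=\ln(k\tau)$ and $\gamma=\frac12(1-1/\tau_0)$. Increasing $L$ weakens the guarantee, so it suffices to rule out $L=\ell+\ln\ell-1/\gamma$. Put $H=k\tau L$. On a deterministic instance with all values at least $1$, we have $\opt=\sum_iv_i-v^{(n)}$ and $\vcg\ge k$. Hence the revenue $r(v)$ on that profile satisfies
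\[
L\cdot r(v)\ \ge\ \min\Big(\sum_iv_i-v^{(n)},\,H\Big)\ \ge\ \min(S,H)-v^{(n)},\qquad\text{where }S=\sum_i\min(v_i,H).
\]

Now draw the $v_i$ independently from the equal-revenue distribution of scale $1$. By~\eqref{eq:budget}, $\E[r(v)]\le n$. Also $\E[v^{(n)}]=n/k\le n$. The sum $S$ has mean $\mu=n(1+\ln H)$ and variance at most $2nH$. For large $\ell$,
\[
\frac\mu H=\left(\frac1\tau+e^{-\ell}\right)\frac{1+\ell+\ln L}{L}\le1-\gamma .
\]
The inequality $x^+\le(x+d)^2/(4d)$ with $d=H-\mu$ then gives $\E[(S-H)^+]\le n/(2\gamma)$. Taking expectations above, we get $nL\ge\mu-n/(2\gamma)-n$, that is,
\[
L\ge\ell+\ln L-\frac1{2\gamma}.
\]
Since $L\ge\ell$ for large $\ell$, this contradicts the choice of $L$.
\end{proof}

All our lower bounds extend to more buyers, by adding buyers of value $0$.

\section{Main Result: the Single-Item Case}\label{sec:main}

We now define our single-item mechanism and state its guarantee.

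\begin{definition}[Logarithmic-Threshold Mechanism]
For $\alpha>1$, let $L=\ln\alpha+3$. The mechanism $\ltm(\alpha)$ is the threshold mechanism in which $\lambda$ has an atom of mass $1/L$ at $1$, density $1/(L\lambda)$ on $(1,\alpha)$, and an atom of mass $2/L$ at $\alpha$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\tau\ge e$, and consider one item and $n$ buyers with independent values.
\begin{enumerate}
\item If the distributions are regular and $\alpha=e^{11}\tau\ln^2\tau$, then
\[
\ltm(\alpha)\ge\min\left(\frac{\myr}{\ln\tau+2\ln\ln\tau+14},\ \tau\cdot\spa\right).
\]
\item If the distributions are MHR and $\alpha=e^{8}\tau\ln\tau$, then
\[
\ltm(\alpha)\ge\min\left(\frac{\myr}{\ln\tau+\ln\ln\tau+11},\ \tau\cdot\spa\right).
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:closure}, each $v_i$ and each order statistic is tame. If $s_2=0$ then $\spa=0$ and there is nothing to prove, so we assume $s_1\ge s_2>0$. The proof needs two lemmas. The first bounds $\myr$ by truncated welfare.

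\begin{lemma}\label{lem:myerson}
For independent regular values, $\myr\le\E[\min(v^{(1)},40s_1)]$.
\end{lemma}

\begin{proof}
Rescale so that $s_1=1$, and write $Q_i=Q_{v_i}$. Let $\varphi_i=R_i'(q_i)\le v_i$ be the virtual value, and let $\Phi=\max_i\varphi_i^+\le v^{(1)}$. By the payment identity~\cite{Mye81}, a buyer with interim allocation $x_i(q)$ pays at most $R_i(0^+)x_i(0^+)+\E[\varphi_ix_i(q_i)]$ in expectation. (The boundary term matters for equal-revenue tails.) For $c\ge0$ define
\[
g_i(c)=R_i(0^+)+\E[(\varphi_i-c)^+]=\sup_{0<q<1}q\,(V_i(q)-c),
\]
where the equality holds by concavity of $R_i$. Then
\begin{equation}\label{eq:virtual}
\myr\le\E[\Phi]+\sum_iR_i(0^+)\le\E[\min(\Phi,40)]+\sum_ig_i(40).
\end{equation}

We pay for the last sum with the gap between values and virtual values. For $t\ge1$, the events $\{\varphi_i\le t<v_i,\ \max_{j\ne i}v_j\le t\}$ are disjoint, and each implies $\Phi\le t<v^{(1)}$. Moreover $\Pr[\max_{j\ne i}v_j\le t]\ge\frac12$. With $I_i=\int_1^{40}Q_i(t)\d t$, it follows that
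\begin{align*}
\E[\min(v^{(1)},40)]-\E[\min(\Phi,40)]
&\ge\frac12\sum_i\int_1^{40}\big(Q_i(t)-\Pr[\varphi_i>t]\big)\d t\\
&=\frac12\sum_i\big(I_i-g_i(1)+g_i(40)\big).
\end{align*}
By~\eqref{eq:virtual}, it remains to show that $g_i(1)+g_i(40)\le I_i$.

Consider a quantile $q$ with price $p=V_i(q)>0$ and revenue $r=qp$. For $t<p$ we have $Q_i(t)\ge q$. Comparing $t$ with points just below $p$, tameness gives $t\,o_{v_i}(t)\ge r$, that is, $Q_i(t)\ge r/(r+t)$. Also $r\le1$: this is clear if $p\le1$, and otherwise $r\le o_{v_i}(1)\le1$. Hence
\[
\int_a^bQ_i(t)\d t\ge r\ln\frac{1+b}{1+a}\qquad(0\le a<b\le p).
\]
Note that $\ln\frac{15}2>2$ and $\ln\frac{41}{15}>1$. Only prices above $40$ contribute positively to $g_i(40)$, so
\[
g_i(40)\le\frac{I_i}2\qquad\text{and}\qquad g_i(40)\le\int_{14}^{40}Q_i(t)\d t.
\]
Now take any quantile $q$, with price $p$. If $p\ge14$, then $q(p-1)\le I_i/2$. If $p<14$, then $q(p-1)\le\int_1^{14}Q_i(t)\d t$. In both cases $q(p-1)+g_i(40)\le I_i$, and taking the supremum over $q$ finishes the proof.
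\end{proof}

The second lemma explains the atom at $\alpha$. It lets us replace the random second price by its median at no cost.

\begin{lemma}\label{lem:revenue}
For independent regular values,
\[
L\cdot\ltm(\alpha)\ge\E[\min(v^{(1)},\alpha v^{(2)})]\qquad\text{and}\qquad L\cdot\ltm(\alpha)\ge\E[\min(v^{(1)},\alpha s_2)].
\]
\end{lemma}

\begin{proof}
After multiplying by $L$, the atom at $1$ earns $v^{(2)}$ and the continuous part earns $\min(v^{(1)},\alpha v^{(2)})-v^{(2)}$. Therefore
\begin{equation}\label{eq:exact}
L\cdot\ltm(\alpha)=\E[\min(v^{(1)},\alpha v^{(2)})]+2\E\big[\alpha v^{(2)}\one[\alpha v^{(2)}\le v^{(1)}]\big],
\end{equation}
which gives the first inequality.

For the second, we claim that if $Z$ is tame and $z\ge0$ is at most its median, then
\begin{equation}\label{eq:shortfall}
\E[(z-Z)^+]\le2\E\big[Z\one[Z<z]\big].
\end{equation}
Assume $z>0$, and let $g=\Pr[Z<z]\le\frac12$. For $0<u<1$, comparing $uz$ with points just below $z$ gives $1/o_Z(uz)\le ug/(1-g)$. Hence
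\[
\Pr[Z\le uz]\le\frac{ug}{1-g+ug}\le\frac{2ug}{1+u}.
\]
Integrating over $u$ gives $\E[(z-Z)^+]\le2(1-\ln2)zg\le\frac23zg$. Since $\E[(z-Z)^+]+\E[Z\one[Z<z]]=zg$, the claim follows.

Let $Z_i=\max_{j\ne i}v_j$ and $z_i=\min(v_i/\alpha,s_2)$. The variable $Z_i$ is tame and independent of $z_i$. Its median is at least $s_2$, because $Z_i\ge v^{(2)}$. By considering the highest bidder, we see that
\[
\min(v^{(1)},\alpha s_2)-\min(v^{(1)},\alpha v^{(2)})\le\alpha\sum_i(z_i-Z_i)^+ .
\]
Apply~\eqref{eq:shortfall} to the $i$-th term conditionally on $v_i$. The right side then has expectation at most $2\sum_i\E[\alpha Z_i\one[\alpha Z_i<v_i]]$. Only a unique highest bidder can satisfy $\alpha Z_i<v_i$, so this is at most the last term of~\eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both statements the denominator equals $L=\ln\alpha+3$. There are two cases.

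\medskip\noindent\textbf{Case (1):} $\alpha s_2\ge40s_1$. Lemmas~\ref{lem:revenue} and~\ref{lem:myerson} give
\[
L\cdot\ltm(\alpha)\ge\E[\min(v^{(1)},40s_1)]\ge\myr .
\]

\noindent\textbf{Case (2):} $\alpha s_2<40s_1$. We show that $\ltm(\alpha)\ge\tau\cdot\spa$.

Consider Statement 1. By conditioning on the first buyer whose value exceeds $t$, and then using~\eqref{eq:tails}, we get $\Pr[v^{(2)}>t]\le\Pr[v^{(1)}>t]^2\le(s_1/t)^2$. So Lemma~\ref{lem:mean} applies to $v^{(2)}$ with $a=40s_1/\alpha$ and $D=\alpha/40$. As $4+3\ln D\le3\ln\alpha$, it gives
\[
\spa\le\frac{120\ln\alpha}{\alpha}\E[\min(\alpha v^{(2)},s_1)]
\le\frac{240\ln\alpha}{\alpha}\E[\min(v^{(1)},\alpha v^{(2)})]
\le\frac{240L\ln\alpha}{\alpha}\cdot\ltm(\alpha).
\]
The second step is~\eqref{eq:harris} with $T=s_1$, and the third is Lemma~\ref{lem:revenue}. Since $\ln\alpha\le12\ln\tau$, $L\le15\ln\tau$ and $240\cdot12\cdot15<e^{11}$, the last coefficient is at most $1/\tau$.

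Consider Statement 2. An MHR variable has \emph{increasing failure rate on average}, meaning that $-\frac1t\ln Q(t)$ is nondecreasing. Order statistics of independent variables with this property have it too~\cite{BEM66}. So $\Pr[v^{(2)}>t]\le2^{-t/s_2}$ for $t\ge s_2$, and hence $\spa\le2s_2$. Since $\alpha s_2/40<s_1$, Lemma~\ref{lem:revenue} gives
\[
L\cdot\ltm(\alpha)\ge\frac{\alpha s_2}{40}\Pr[v^{(1)}\ge s_1]\ge\frac{\alpha}{160}\cdot\spa .
\]
Finally, $\alpha\ge160L\tau$, because $L\le12\ln\tau$ and $160\cdot12<e^8$.
\end{proof}

\subsection{Lower Bounds}

Both parts of Theorem~\ref{thm:main} are optimal up to the additive constant. The proof does not assume that the mechanism is scale-free or of threshold form.

\begin{theorem}\label{thm:lower}
Let $\tau\ge e$, and consider a DSIC and IR mechanism for one item and two buyers.
\begin{enumerate}
\item If it has ratio $L$ at $\tau$ on independent regular values, then $L\ge\ln\tau+2\ln\ln\tau-5$.
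\item If it has ratio $L$ at $\tau$ on deterministic values, then $L\ge\ln\tau+\ln\ln\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
The profile $(1,1)$ shows that $L\ge1$. Swapping the buyers with probability $\frac12$ preserves the guarantee, so we may assume the mechanism is symmetric. Let $p(a,b)$ be the expected payment of a buyer who bids $a$ against $b$, and let $r(x,b)=p(x,b)+p(b,x)$ be the revenue. We claim that, for all constants $B\ge1$ and $c$,
\begin{equation}\label{eq:packing}
\int_{x/B}^x\frac{r(x,b)}b\d b\ge cx\ \text{ for all }x>0\qquad\Longrightarrow\qquad c\le1.
\end{equation}
To see this, integrate the hypothesis against $\mathrm dx/x^2$ on $[1,N]$. Using $1/(x^2b)\le1/(b^2x)$ for $b\le x$, and then~\eqref{eq:budget}, we get
\[
c\ln N\le\iint_{1/B\le b\le x\le N}\left(\frac{p(x,b)}{x^2b}+\frac{p(b,x)}{b^2x}\right)\d b\d x
=\iint_{[1/B,N]^2}\frac{p(a,b)}{a^2b}\d a\d b\le\ln(NB).
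\]
Letting $N\to\infty$ proves~\eqref{eq:packing}.

On deterministic values the guarantee says that
\begin{equation}\label{eq:point}
r(x,b)\ge x/L\qquad\text{for }x/(\tau L)\le b\le x.
\end{equation}
So~\eqref{eq:packing} with $B=\tau L$ gives $L\ge\ln\tau+\ln L$. Hence $L\ge\ln\tau$, and substituting this back proves Statement 2.

For Statement 1, let $B=\tau L\ln\tau\ge\tau$. Give one buyer the deterministic value $x$, and give the other the equal-revenue distribution of scale $s\in[x/B,x/\tau]$. Then $\myr\ge x$, and
\[
\tau\cdot\spa=\tau s\big(1+\ln(x/s)\big)\ge\tau s\ln\tau\ge x/L .
\]
Thus $\int_s^\infty r(x,b)\,s\,b^{-2}\d b\ge x/L$. Integrating against $\mathrm ds/s$ over $[x/B,x/\tau]$ yields
\[
\int_{x/B}^\infty r(x,b)\frac{\min(b,x/\tau)}{b^2}\d b\ge\frac xL\ln\frac B\tau .
\]
On $[x/\tau,x]$ this weight is less than $1/b$. We fill the difference with deterministic instances: by~\eqref{eq:point},
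\[
\int_{x/\tau}^xr(x,b)\left(\frac1b-\frac x{\tau b^2}\right)\d b\ge\frac xL(\ln\tau-1).
\]
Add the last two inequalities. By~\eqref{eq:budget}, $\int_x^\infty r(x,b)\,b^{-2}\d b\le2$, so
\[
\int_{x/B}^x\frac{r(x,b)}b\d b\ge x\left(\frac{\ln B-1}L-\frac2\tau\right).
\]
Now~\eqref{eq:packing} gives $L(1+2/\tau)\ge\ln B-1$. If $L>\tau$ we are done, since $\tau\ge\ln\tau+2\ln\ln\tau$. Otherwise
\[
L\ge\ln\tau+\ln\ln\tau+\ln L-3 .
\]
In particular $4L\ge L+3\ge\ln\tau$. So $\ln L\ge\ln\ln\tau-2$, and Statement 1 follows.
\end{proof}

\section{Selling Multiple Items}\label{sec:multi}

We now match Theorem~\ref{thm:multi-lower}, in a more general model. There is a finite set $J$ of \emph{options}, partitioned into sets $J_1,\dots,J_n$ that belong to the buyers. Option $j$ has value $v_j$, known only to its owner, and all the $v_j$ are independent and regular. The seller serves a set $S$ from a known downward-closed family that contains every singleton. Buyer $i$ then receives value $\sum_{j\in S\cap J_i}v_j$. We call this an \emph{environment with at most $k$ winners} if every feasible set meets at most $k$ of the $J_i$.

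With one option per buyer, this covers $k$ identical items, matroids of rank $k$, and all other downward-closed single-parameter constraints. With buyer--item pairs as options, it covers the sale of $m$ different items to unit-demand or additive buyers, with $k=\min(n,m)$.

Let $W$ be the largest value of a feasible set, let $W_{-i}$ be the largest value of a feasible set that avoids $J_i$, and let
\[
Y=\min_iW_{-i}.
\]
VCG serves an optimal set. If buyer $i$ has value $b_i$ for it, he pays $\pi_i=W_{-i}-(W-b_i)\in[0,b_i]$ and has utility $u_i=W-W_{-i}$. For each $i$, the total payment is at most $\pi_i+\sum_{i'\ne i}b_{i'}=W_{-i}$. Hence $\vcg\le\E[Y]$.

\begin{definition}[Logarithmic-Fee Mechanism]
For $\tau\ge e$, let
\[
\varepsilon=\frac1{1+\ln(k\tau)},\qquad\delta=\frac\varepsilon k,\qquad\alpha=e^{12}\tau\varepsilon^{-52},\qquad\Lambda=1+\ln\frac\alpha\delta .
\]
The mechanism $\lfm(\tau)$ draws $\lambda$ from the distribution with an atom of mass $1/\Lambda$ at $0$ and density $1/(\Lambda\lambda)$ on $(\delta,\alpha)$. It computes the VCG outcome. If $u_i\ge\lambda W_{-i}$, buyer $i$ receives his VCG allocation and pays $\pi_i+\lambda W_{-i}$. Otherwise he receives nothing and pays nothing.
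\end{definition}

The outcome is feasible by downward closure. The fee $\lambda W_{-i}$ does not depend on buyer $i$'s report. Since VCG is truthful, no report gives him more than $\max(0,u_i-\lambda W_{-i})$, which is what the true report gives. So the mechanism is DSIC and IR for each $\lambda$.

\begin{theorem}\label{thm:multi}
Let $\tau\ge e$. In every environment with at most $k$ winners and independent regular option values,
\[
\lfm(\tau)\ge\min\left(\frac{\opt}L,\ \tau\cdot\E[Y]\right)\ge\min\left(\frac{\opt}L,\ \tau\cdot\vcg\right),
\]
where $L=\ln(k\tau)+53\ln\ln(k\tau)+O(1)$ and the implied constant is absolute.
\end{theorem}

By Lemma~\ref{lem:closure}, $W$ and $Y$ are tame. Let $w$ and $y$ be their medians. We assume $w>0$, since otherwise all values vanish.

\subsection{An Upper Bound for \texorpdfstring{$\opt$}{OPT}}

Break ties between options by a fixed order. Let $j^*$ be the option of highest value, and let $Z$ be the largest value of a feasible set that does not contain $j^*$. Removing the owner of $j^*$ shows that $Y\le Z$. The next lemma, proved in Appendix~\ref{app}, says that the tail of $Z$ behaves like that of a second order statistic.

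\begin{lemma}\label{lem:square}
For all $t>0$, $Q_Z(t)\le2\,Q_W(t/8)^2$.
\end{lemma}

With it we can extend Lemma~\ref{lem:myerson} to multi-dimensional revenue, at a small loss.

\begin{lemma}\label{lem:opt}
Let $M(T)=\E[\min(W,T)]$. For all $T\ge w$,
\[
M(T)\ge\left(1-(w/T)^{1/49}\right)\cdot\opt .
\]
\end{lemma}

\begin{proof}
Fix $T\ge w$ and let $\omega=o_W(T)$, so that $\omega\le1$ and $\omega\le2Q_W(T)$. We first prove
\begin{equation}\label{eq:ode}
\opt\le M(T)+49\,T\,Q_W(T).
\end{equation}
Take any Bayesian incentive-compatible, interim IR mechanism. For buyer $i$, let $p_i$ be his interim payment and $x_j$ the interim probability that $j\in J_i$ is served. Both are functions of his own values. Call $j\in J_i$ \emph{special} if it has the highest value in $J_i$ and $v_j>8T$. Define
\[
\tilde p_i=p_i-\sum_{j\in J_i\text{ not special}}v_jx_j .
\]
The expected revenue is $\sum_i\E[\tilde p_i]$ plus the expected value of the non-special options that are served. We bound these two parts in turn.

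If buyer $i$ has no special option, then $\tilde p_i\le0$ by IR. Now fix $j\in J_i$ and the other values of buyer $i$. The values $v_j$ at which $j$ is special form a half-line $I\subseteq(8T,\infty)$. On $I$ the buyer's utility is $v_jx_j-\tilde p_i$, and $(x_j,\tilde p_i)$ is an incentive-compatible and IR mechanism for one buyer with the single value $v_j$. For such a buyer, under any distribution, no mechanism earns more than the supremum revenue of posted prices~\cite{Mye81,HN17}. Hence
\[
\E_{v_j}\big[\tilde p_i\one[v_j\in I]\big]\le\sup_{t\ge0}t\Pr[v_j\ge t,\ v_j\in I]\le\sup_{t\ge8T}t\Pr[v_j\ge t]\le T\,o_{v_j}(T),
\]
where the last step uses tameness of $v_j$. Since $\max_jv_j\le W$,
\[
\sum_jo_{v_j}(T)\le\prod_j\big(1+o_{v_j}(T)\big)-1=o_{\max_jv_j}(T)\le\omega .
\]
So $\sum_i\E[\tilde p_i]\le T\omega$.

The option $j^*$ is either special or has value at most $8T$. The non-special options that are served therefore have total value at most
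\[
\min(W,8T+Z)\le\min(W,16T)+(Z-8T)^+\le\min(W,T)+15T\one[W>T]+(Z-8T)^+ .
\]
Tameness gives $Q_W(s)\le T\omega/s$ for $s\ge T$. By Lemma~\ref{lem:square},
\[
\E[(Z-8T)^+]\le16\int_T^\infty Q_W(s)^2\d s\le16T\omega^2\le16T\omega .
\]
In total, the revenue is at most $M(T)+15TQ_W(T)+17T\omega$. This proves~\eqref{eq:ode}, and shows that $\opt$ is finite.

The function $M$ is Lipschitz, with $M'=Q_W$ almost everywhere. So~\eqref{eq:ode} says that $T^{1/49}(\opt-M(T))$ is nonincreasing on $[w,\infty)$. Its value at $w$ is at most $w^{1/49}\opt$, which gives the lemma.
\end{proof}

\subsection{Extending the Single-Item Case}

The pair $(W,Y)$ now plays the role of $(v^{(1)},v^{(2)})$.

\begin{lemma}\label{lem:fee}
$\Lambda\cdot\lfm(\tau)\ge(1-\varepsilon)\E[\min(W,\alpha Y)]$.
\end{lemma}

\begin{proof}
Fix the values. All payments are nonnegative. Count the VCG payment when $\lambda=0$ and only the fee when $\lambda>0$. Then $\Lambda$ times the expected payment of buyer $i$ is at least
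\[
\pi_i+\int_\delta^\alpha W_{-i}\one[\lambda W_{-i}\le u_i]\d\lambda=\pi_i+\big(\min(u_i,\alpha W_{-i})-\delta W_{-i}\big)^+ .
\]
If $u_i>\alpha W_{-i}$ for some $i$, this buyer alone contributes at least $(\alpha-\delta)W_{-i}\ge(1-\varepsilon)\alpha Y$. Otherwise each buyer served by VCG contributes at least $\pi_i+u_i-\delta W=b_i-\delta W$. There are at most $k$ such buyers, so together they contribute at least $(1-\varepsilon)W$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
We have $\varepsilon\le\frac12$ and
\[
\Lambda=\ln(k\tau)+53\ln(1/\varepsilon)+13\le66/\varepsilon .
\]
Let $L=\Lambda/(1-\varepsilon)^3=\Lambda+O(1)$, which has the stated form. Put $T=w\varepsilon^{-49}$ and $a=T/(\varepsilon\alpha)$.

\medskip\noindent\textbf{Case (1):} $y\ge a$. By~\eqref{eq:tails}, $\Pr[\alpha Y\ge T]\ge Q_Y(\varepsilon y)\ge1-\varepsilon$. Lemma~\ref{lem:fee}, inequality~\eqref{eq:harris} and Lemma~\ref{lem:opt} give
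\[
\Lambda\cdot\lfm(\tau)\ge(1-\varepsilon)^2M(T)\ge(1-\varepsilon)^3\,\opt .
\]

\noindent\textbf{Case (2):} $y<a$. By Lemma~\ref{lem:square} and~\eqref{eq:tails}, $Q_Y(t)\le128w^2/t^2\le(\alpha a/t)^2$, since $\alpha a=w\varepsilon^{-50}$. So Lemma~\ref{lem:mean} applies with $D=\alpha$. Using $4+3\ln\alpha\le4\Lambda$, then~\eqref{eq:harris} with threshold $w$, and then Lemma~\ref{lem:fee}, we get
\[
\E[Y]\le\frac{4\Lambda}{\alpha\varepsilon^{50}}\E[\min(\alpha Y,w)]
\le\frac{8\Lambda}{\alpha\varepsilon^{50}}\E[\min(W,\alpha Y)]
\le\frac{16\Lambda^2}{\alpha\varepsilon^{50}}\cdot\lfm(\tau).
\]
The last coefficient is at most $16\cdot66^2/(e^{12}\tau)<1/\tau$.
\end{proof}

\section{Conclusions}

For independent regular bidders, we determined the best either-or guarantee for one item up to an additive constant in the ratio. For $k$ identical items we determined its leading term, $\ln(k\tau)$, and showed that the same ratio is attainable in all downward-closed environments with at most $k$ winners.

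Two questions remain. For several items, our bounds place the coefficient of $\ln\ln(k\tau)$ between $1$ and $53$, and we have not tried to optimize the latter. Also, our lower bound is for identical items, and other environments with $k$ winners may be easier. It would be interesting to express the best ratio of each environment in terms of its feasibility constraint.

\appendix
\section{Missing Proof in Section~\ref{sec:multi}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Color each option red or blue by an independent fair coin. Let $W_R$ and $W_B$ be the largest values of an all-red and an all-blue feasible set. Given the coloring, these two variables are independent and each is at most $W$. Hence
\[
\Pr[\min(W_R,W_B)>t/8]\le Q_W(t/8)^2 .
\]
It therefore suffices to show that, for fixed values with $Z>0$, we have $\min(W_R,W_B)\ge Z/8$ with probability at least $\frac12$ over the coloring. Let $S$ be a feasible set of value $Z$ with $j^*\notin S$.

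\medskip\noindent\textbf{Case (1):} $v_{j^*}\ge Z/8$. With probability at least $\frac12$, the options of $S$ whose color differs from that of $j^*$ have total value at least $Z/2$. This subset of $S$ and the singleton $\{j^*\}$ are feasible and have different colors.

\medskip\noindent\textbf{Case (2):} $v_{j^*}<Z/8$. The difference between the red value and the blue value of $S$ has mean $0$ and variance $\sum_{j\in S}v_j^2\le Z^2/8$. By Chebyshev's inequality, its absolute value is at most $Z/2$ with probability at least $\frac12$. In that event both color classes of $S$ have value at least $Z/4$.
\end{proof}

\end{document}
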